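# Attainable rates for combined estimators when smoothness is unknown and varies across the population

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators computed on different groups can estimate the same parameter at different, unknown rates. For the binary choice model with a median restriction and bounded regressors, we determine which rates any combination can guarantee uniformly over smoothness classes. With a fixed number of groups, the rate of the smoothest group cannot be guaranteed. The median rate can, and it is the best guarantee that treats the groups symmetrically. For any number of groups of comparable size, an explicit formula characterizes all symmetric guarantees, up to logarithmic factors and a vanishing margin around ties in the shares of rough groups.

JEL codes C14, C25

Key words: combined estimator, smoothed maximum score, adaptive estimation, minimax rate

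## 1 Introduction

Smoothness seldom fails for everybody at once: a tax kink or a transfer affects some regions or cohorts and leaves others alone. Kotlyarova and Zinde-Walsh (2006) proposed to handle unknown smoothness by combining kernel estimators, such as the smoothed maximum score (SMS) estimators of Horowitz (1992). If the biases can be estimated consistently, their combination inherits the rate of its fastest component. We ask what a combination, linear or not, can guarantee without that premise.

With smoothness of order $u$ the optimal rate in the binary choice model is $n^{-u/(2u+1)}$ (Horowitz, 1993). Order one gives the cube root rate of Kim and Pollard (1990). Estimators that differ only in bandwidth are ordered, and the method of Lepski (1990) adapts to $u$ up to a logarithm; for SMS see Feng, Ning and Zhao (2022) and Chen et al. (2024). These results, like those of Kotlyarova, Schafgans and Zinde-Walsh (2016), describe the population by a single order. But the median restriction holds in every subpopulation. Each supplies its own estimator, and nothing tells us how to rank them.

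We assume bounded regressors, a choice probability that crosses one half at a linear rate, orders in a bounded range, and groups of comparable size that each identify the parameter. Theorem 1 describes all rates attainable with a fixed number of groups, and singles out the median. Theorem 2, the main result, allows any number $J\le n$ of groups with arbitrary orders. It characterizes the attainable rates that do not depend on the labelling, up to logarithms and near-ties. One consequence is that about $\sqrt J$ unidentified rough groups cost at most logarithms. Another is that protection against many rough groups can divide the effective sample size by $\sqrt J$ even when no group is rough.

Theorem 3 needs no given groups. For regressors with a density bounded above and below on a cube, Horowitz's rate is attained up to logarithms if smoothness holds on an unknown open set containing more than half of the population. One half cannot be lowered.

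The closest earlier work is Cai and Low (2005). They characterize adaptation between convex classes in white noise, and their Example 2 exhibits a polynomial cost when smoothness differs on the two sides of a point. Theorem 1 applies their pairwise principle. For unions of many classes, such arguments lose a factor depending on the logarithm of the number of classes (Juditsky and Nemirovski, 2020). Here that logarithm can be of order $J$, and Theorem 2 requires other arguments.

Majority rules are familiar from work on invalid instruments (Han, 2008; Kang et al., 2016). The use of characteristic functions comes from estimation of a contaminated Gaussian null (Cai and Jin, 2010; Kotekal and Gao, 2024), where the square root threshold also appears. Moment matching follows Lepski, Nemirovski and Spokoiny (1999). Guerre and Wang (2026) study estimated weights for many subsample estimators. The new feature here is that every group is valid to an unknown degree, and its bias can be traded against variance at every bandwidth.

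## 2 Combinations of a fixed number of estimators

### 2.1 Notation and assumptions

We observe $n$ independent copies of $(y,x_0,x,j)$. Here $j\in\{1,\dots,J\}$ is a group label, $J\le n$, the $k\times1$ vector $x$ has first component one, and
$$y=\begin{cases}1&\text{if } x_0+x^\top\beta+\varepsilon>0,\\-1&\text{otherwise,}\end{cases}\qquad \operatorname{Med}(\varepsilon\mid x_0,x,j)=0.$$
Let $z=x_0+x^\top\beta$ have conditional density $p(z\mid x,j)$, and put
$$G(z,x,j)=E(y\mid z,x,j)\,p(z\mid x,j).$$
Fix $L\ge32$, $\lambda>0$ and an integer $\bar s\ge2$.

**Assumption 1.** $\|x\|\le L$; $1/(LJ)\le\Pr(j)\le L/J$; $E(xx^\top\mid j)\ge\lambda I$; $\beta\in\Theta=\{b:\|b\|\le1/(4L)\}$; $p\le L$; and $1/L\le G(z,x,j)/z\le L$ for $0<|z|\le1$.

The radius of $\Theta$ serves only to keep the index in the range where the last condition is imposed. We suppose that some law of $(x,j)$ satisfies the assumption.

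**Assumption 2.** Group $j$ has order $s_j\in[1,\bar s]$: for each $x$ there is a polynomial $q$ of degree at most $\bar s$ such that $|G(z,x,j)-q(z)|\le L|z|^{s_j}$ for $|z|\le1$.

Order one follows from Assumption 1 and permits a discontinuous density. No continuity in $x$ is required. Denote by $\mathcal P(s)$ the class of distributions satisfying both assumptions with $s=(s_1,\dots,s_J)$.

Write
$$r(u)=\frac{u}{2u+1},\qquad \ell=\log n,\qquad h_n=\ell n^{-1/3},\qquad \sigma=\sigma(h)=\Big(\frac{J}{nh}\Big)^{1/2}.$$
Throughout, $n$ is large. Positive constants $c,C$ depend only on $k,L,\bar s$ and the kernel, and in Section 3 also on $\lambda$. Selections below can be made measurable by rounding the values of the statistics on a fine finite grid, which changes no bound.

Let $K$ be Lipschitz and supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\bar s$. The gradient of the SMS objective in group $j$ is
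$$\hat g_j(b,h)=\frac{J}{nh}\sum_{i=1}^n y_ix_iK\Big(\frac{x_{0i}+x_i^\top b}{h}\Big)1\{j_i=j\}.$$
Its expectation is denoted $g_j(b,h)$.

**Lemma 1** *Let $P\in\mathcal P(s)$.*

*(a) For $b\in\Theta$ and $h\le1/2$,*
$$g_j(b,h)=Q_j(\beta-b)+A_j,\qquad \|A_j\|\le C(h+\|b-\beta\|)^{s_j},\tag{1}$$
*where the matrix $Q_j$, which may depend on $b$, is symmetric with eigenvalues in $[c\lambda,C]$.*

*(b) There is an estimator $\tilde b\in\Theta$ such that, with probability at least $1-n^{-2}$,*
$$\|\tilde b-\beta\|\le h_n,\qquad \|\hat g_j(b,h)-g_j(b,h)\|\le\ell^2\sigma(h)\tag{2}$$
*for all $j$, all $b\in\Theta$, and all $h\in[h_n,1/2]$ with $\sigma(h)\le1$.*

**Proof.** (a) With $\zeta=x^\top(\beta-b)$,
$$g_j=J\Pr(j)\,E\Big[x\int K(t)G(\zeta+ht,x,j)\,dt\ \Big|\ j\Big].$$
Since $K$ reproduces polynomials of degree $\bar s$, the integral equals $G(\zeta,x,j)+O((h+|\zeta|)^{s_j})$. Also $G(\zeta,x,j)$ is $\zeta$ times a number in $[1/L,L]$. This gives (1).

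(b) The summands of $n\hat g_j$ have norm and variance at most $CJ/h$. Bernstein's inequality bounds the deviation by $C(\sigma\sqrt\ell+\sigma^2\ell)$ on a grid of polynomial size. The Lipschitz property of $K$ extends the bound off the grid.

Let $\tilde b$ minimize the norm of the pooled gradient, computed with the triangular kernel and $h=n^{-1/3}$. For a non-negative kernel the integral above is $\zeta$ times a number in $[1/L,L]$, plus $O(h)$. The pooled stochastic error is uniformly $O(\sqrt\ell\,n^{-1/3})$. Since $E(xx^\top)$ is bounded below, $\|\tilde b-\beta\|$ has the same order. ■

All lower bounds use the following design. Fix an admissible law of $(x,j)$, let $x_0$ be independent of it and uniform on $[-2,2]$, and set
$$E(y\mid x_0,x,j)=\{x_0-\theta_j(x_0)\}/4,\qquad|\theta_j|\le1/2.$$
For small $e\ge0$, called the centre, this distribution belongs to $\mathcal P(s)$ with $\beta=(-e,0,\dots,0)^\top$ provided that
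$$|\theta_j(x_0)-e|\le\tfrac12|x_0-e|^{s_j}\quad\text{whenever }|x_0-e|\le1.\tag{3}$$
Indeed, $G=\{z-(\theta_j-e)\}/16$. The conditional mean has the sign of $z$, so it is generated by a heteroscedastic logistic error. Changing the $\theta_j$ by at most $\delta$ on a set of length $l$ gives a Kullback–Leibler divergence of at most $Cn\delta^2l$ between the samples.

### 2.2 Attainable rates

An estimator has *exponent* $\rho$ on a class if its largest mean squared error (MSE) there is at most $n^{-2\rho+o(1)}$. A function $\rho:[1,\bar s]^J\to[0,1/2]$ is *attainable* if a single estimator has exponent $\rho(s)$ on $\mathcal P(s)$ for every $s$.

Let $\Theta_n=\{b\in\Theta:\|b-\tilde b\|\le h_n\}$. For $b\in\Theta_n$, define the *apparent order* $\hat s_j(b)$ as the largest $u\in[1,\bar s]$ such that
$$\|\hat g_j(b,h)\|\le\ell^2\{h^u+\sigma(h)\}\quad\text{for all }h\in[h_n,1/2],$$
or as 1 if there is none. Suppose that $J$ is at most a power of $\ell$. On the event (2) we have $\beta\in\Theta_n$ and, for every $j$ and $b\in\Theta_n$,
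$$\hat s_j(\beta)\ge s_j,\qquad \|b-\beta\|\le C\lambda^{-1}\ell^{\bar s+2}(J/n)^{r(u)},\quad u=\min\{s_j,\hat s_j(b)\}.\tag{4}$$
The first claim follows from (1) at $b=\beta$. The second follows from $\|b-\beta\|\le2h_n$ if $u=1$, and otherwise from (1) at $h=\ell(J/n)^{1/(2u+1)}$.

**Theorem 1** *Under Assumptions 1, 2 with $J$ fixed, $\rho$ is attainable if and only if*
$$\min\{\rho(s),\rho(s')\}\le\max_j r(\min\{s_j,s_j'\})\quad\text{for all }s,s'.\tag{5}$$

**Proof.** Suppose (5) holds. Among pairs $(b,s')$ with $b\in\Theta_n$ and $s'_j\le\hat s_j(b)$ for all $j$, choose one whose $\rho(s')$ is within $1/\ell$ of the supremum. On the event (2) the pair $(\beta,s)$ is eligible, so $\rho(s')\ge\rho(s)-1/\ell$. By (5), some $j$ has $r(\min\{s_j,s'_j\})\ge\rho(s)-1/\ell$. Apply (4) to this group. The complement of the event adds at most $n^{-2}$ to the MSE.

Conversely, put $u=\max_j\min\{s_j,s'_j\}$, $h=n^{-1/(2u+1)}$ and $\delta=h^u/\ell$. Construct two designs, with centres $0$ and $\delta$. On $|x_0|\le h$, let each $\theta_j$ equal the centre. On $|x_0|>h$, let both designs have $\theta_j=\delta$ if $s_j\le u$, and $\theta_j=0$ otherwise. In the latter case $s'_j\le u$. By (3) the designs belong to $\mathcal P(s)$ and $\mathcal P(s')$. Their divergence is at most $Cn\delta^2h\to0$, so every estimator has MSE at least $c\delta^2$ under one of them. ■

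Let $\operatorname{med}s$ be the largest value reached or exceeded by more than half of the $s_j$.

**Corollary 1** *Let $J\ge2$ be fixed.*

*(a) If $s$ is known, the best exponent is $r(\max_js_j)$. This function of $s$ is not attainable.*

*(b) The function $r(\operatorname{med}s)$ is attainable. Every attainable $\rho$ that is invariant under permutations satisfies $\rho(s)\le r(\operatorname{med}s)$ for all $s$.*

**Proof.** (a) For fixed $j$, the function $r(s_j)$ satisfies (5). The lower bound above with $s'=s$ shows that $r(\max_js_j)$ cannot be exceeded. For $s=(\bar s,1,\dots,1)$ and $s'=(1,\bar s,\dots,\bar s)$, the right side of (5) is $1/3$.

(b) Two strict majorities intersect, which gives (5). For the converse, apply (5) to the increasing and decreasing rearrangements of $s$. ■

**Remark.** No method of estimating weights can therefore deliver the fastest component's rate uniformly over these classes. This does not contradict Theorem 3 of Kotlyarova and Zinde-Walsh (2006), which concerns a fixed distribution and assumes consistent estimators of the biases.

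## 3 Combinations of many estimators and their rates

Now $J$ may be any integer up to $n$. Let $\mathcal P^*(s)$ be the union of the classes obtained by permuting $s$. Consider two vectors $s,s'$, and mark by a prime the quantities belonging to $s'$. At bandwidth $h$, define truncated moments of the bias bounds,
$$M(t)=\frac1J\sum_j\min(h^{s_j},t),\qquad V=\frac1J\sum_j\min(h^{s_j},\sigma)^2,$$
and set
$$B(h)=\inf_{0<t\le\sigma}\Big\{M(t)+M'(t)+\frac{\sigma^2J^{-1/2}+\min(V,V')}{t}\Big\},$$
$$\Delta(s,s';v)=\inf_{0<h\le1/2}\{h^v+B(h)\}.\tag{6}$$
Note that $B(h)\ge(nh)^{-1/2}$. Together with the choice $h=n^{-1/3}$, $t=\sigma$, this gives $n^{-1/2}\le\Delta\le5n^{-1/3}$ for $v\ge1$.

The relevant $v$ is the order at which the rough groups of the two classes could cover the population between them. With $F(u)=J^{-1}\#\{j:s_j\le u\}$, let
$$v_-=\min\{u:F(u)+F'(u)\ge1-1/\ell\},$$
$$v_+=\min\{u:F(u)+F'(u)\ge1+1/\ell\ \text{ or }\ \max(F(u),F'(u))=1\}.$$
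For $s'=s$ these are the quantiles of level $\frac12\mp\frac1{2\ell}$.

**Theorem 2** *Suppose Assumptions 1, 2 hold, $J\le n$, and $n\ge n_0(k,L,\lambda,\bar s)$. Let $\mathcal S\subset[1,\bar s]^J$ and target rates $R(s)>0$, $s\in\mathcal S$, be arbitrary.*

*(a) If $\max\{R(s),R(s')\}\ge\Delta(s,s';v_-)$ for all $s,s'\in\mathcal S$, then one estimator has root MSE at most $\ell^9R(s)$ on $\mathcal P^*(s)$ for every $s\in\mathcal S$.*

*(b) If one estimator has root MSE at most $R(s)$ on $\mathcal P^*(s)$ for every $s\in\mathcal S$, then $\max\{R(s),R(s')\}\ge\ell^{-13}\Delta(s,s';v_+)$ for all $s,s'\in\mathcal S$.*

The two parts match up to logarithms when $v_-=v_+$. This holds unless $F+F'$ takes a value within $1/\ell$ of one while neither term equals one. They also match if $v_+-v_-=O(1/\ell)$, and they match up to $n^{o(1)}$ if $v_+-v_-\to0$. We do not resolve the remaining near-ties.

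**Proof of (a).**

*Step 1: a characteristic function.* Put $\tau=\ell^3\sigma$. For a unit vector $a$, let
$$\Phi(b,h,a)=\frac1J\sum_j\exp(\mathbf i\varphi_j),\qquad \varphi_j=a^\top g_j(b,h)/\tau,\quad \mathbf i^2=-1.$$
Split the sample into $\lfloor\ell^2\rfloor$ parts of size $n_1=\lfloor n/\ell^2\rfloor$. On one part define
$$W_j=\prod_i(1+\mathbf i\xi_{ij}),\qquad \xi_{ij}=\frac{J}{n_1h\tau}\,y_i\,a^\top x_i\,K\Big(\frac{x_{0i}+x_i^\top b}h\Big)1\{j_i=j\}.$$
We have $n_1E\xi_{ij}=\varphi_j$, $n_1E\xi_{ij}^2\le C$, $\varphi_j^2/n_1\le C/J$, and $\xi_{ij}\xi_{ij'}=0$ for $j\ne j'$. Hence $E|W_j|^2\le C$ and
$$EW_j=(1+\mathbf i\varphi_j/n_1)^{n_1}=e^{\mathbf i\varphi_j}+O(1/J),$$
$$EW_j\overline{W_{j'}}=e^{\mathbf i(\varphi_j-\varphi_{j'})}+O(1/J)\qquad(j\ne j').$$
Thus $J^{-1}\sum_jW_j$ estimates $\Phi$ with MSE at most $C/J$.

Take medians of the real and imaginary parts over the subsamples. The resulting $\hat\Phi$ satisfies
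$$|\hat\Phi-\Phi|\le\ell J^{-1/2}\tag{7}$$
except with probability $Ce^{-c\ell^2}$. With probability at least $1-n^{-2}$, (7) therefore holds on a grid of mesh $n^{-5}$ in $b\in\Theta$, $h\in[h_n,1/2]$ and $a$.

*Step 2: the estimator.* Call a distribution *plausible* if its $\beta$, $g_j$ and $\Phi$ satisfy (2), and satisfy (7) on the grid. Among plausible $P'\in\mathcal P^*(s')$, $s'\in\mathcal S$, choose one with $R(s')$ at most twice the infimum. Report its parameter $\beta'$, or zero if there is none.

The true $P\in\mathcal P^*(s)$ is plausible with probability at least $1-2n^{-2}$, and then $R(s')\le2R(s)$. Since $R(s)\ge n^{-1/2}$, it suffices to show that any two plausible distributions satisfy
$$D:=\|\beta-\beta'\|\le C\ell^8\{h^{v_-}+B(h)\}\quad\text{for every }h\le1/2.\tag{8}$$

*Step 3: comparison.* We have $D\le2h_n$. If $h<h_n$, then (8) follows from $B(h)\ge(nh_n)^{-1/2}$. So let $h\ge h_n$. By symmetry assume $V\le V'$, and index the orders by the groups that carry them. We may assume $D>C_1h^{v_-}$ for a large constant $C_1$.

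Take $a=(\beta'-\beta)/D$, $\mu_j=a^\top g_j(\beta,h)$ and $\mu'_j=a^\top g'_j(\beta,h)$. By (1),
$$|\mu_j|\le Ch^{s_j},\qquad|\mu'_j-d_j|\le Ch^{s'_j},\qquad cD\le d_j\le CD.$$
More than $J/\ell$ groups have both orders at least $v_-$. In these groups $\mu'_j-\mu_j\ge cD/2$. Hence (2) gives $D\le C\ell^2\sigma$, a bound that is trivial if $\sigma>1$. In particular $D=o(\tau)$.

For $0<t\le\sigma$ consider
$$\psi(\mu)=\tau\sin(\mu/\tau)+2\tau^2\{1-\cos(\mu/\tau)\}/t.$$
With $S=|2\tau\sin(\mu/2\tau)|\le\min(|\mu|,2\tau)$, the first term has modulus at most $S$ and the second equals $S^2/t$. Therefore
$$-\min(S,t)\le\psi(\mu)\le\min(S,t)+2S^2/t.$$
It follows that
$$\frac1J\sum_j\psi(\mu_j)\le CM(t)+C\ell^6V/t.$$

If $|\mu'_j-d_j|\le d_j/2$, then $\psi(\mu'_j)\ge cD$, and this is the case in more than $J/\ell$ groups. Otherwise $|\mu'_j|\le3|\mu'_j-d_j|\le Ch^{s'_j}$. Thus
$$\frac1J\sum_j\psi(\mu'_j)\ge cD/\ell-CM'(t).$$

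The functions $\Phi,\Phi'$ have Lipschitz constants at most $n^2$, so (7) implies $|\Phi-\Phi'|\le3\ell J^{-1/2}$ off the grid as well. The two averages of $\psi$ consequently differ by at most
$$3\ell J^{-1/2}(\tau+2\tau^2/t)\le C\ell^7\sigma^2J^{-1/2}/t.$$
Combining the last three displays and minimizing over $t$ gives (8). ■

**Proof of (b).** Write $v=v_+$ and put
$$\delta_0=\Delta(s,s';v)/\ell^2,\qquad\delta=\delta_0/\ell^{10},\qquad h_*=\delta_0^{1/v}.$$
Then $1/n\le\delta_0\le n^{-1/3}$, and by (6)
$$B(h)\ge\ell^2\delta_0/2\quad\text{for all }h\le h_*.\tag{9}$$
We construct two priors on the designs of Section 2.1, with centres $0$ and $\delta$, that the data cannot distinguish.

*Step 1: three cases at each bandwidth.* Let $N(t)=J^{-1}\#\{j:h^{s_j}\ge t\}$, so that $M(t)=\int_0^tN$ and $V=\int_0^\sigma2tN(t)\,dt$. We claim that for each $h\le h_*$ one of the following holds.

(i) $\delta_0\le\sigma J^{-1/2}$.

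(ii) Some $t_1\le\sigma$ has $\max(N,N')(t_1)\ge\delta_0/t_1$ and $\delta_0t_1\le\sigma^2J^{-1/2}$.

(iii) Some $t_1\le t_2\le\sigma$ have $\max(N,N')(t_1)\ge\delta_0/t_1$ and $\min(N,N')(t_2)\ge\delta_0t_1/t_2^2$.

Suppose all three fail. We will contradict (9) at a possibly smaller bandwidth. Let $t_1$ be the smallest $t\le\sigma$ with $\max(N,N')(t)\ge\delta_0/t$, or $\sigma$ if there is none. Extrema of this kind exist because $N,N'$ are upper semicontinuous. Then $t_1\ge1/n$ and
$$\sigma^2J^{-1/2}<\delta_0t_1,\qquad\min(N,N')(t)<\delta_0t_1/t^2\quad\text{on }[t_1,\sigma].$$

By symmetry assume $N(\sigma)<\delta_0t_1/\sigma^2$. Let $t_*$ be the largest $t\in[t_1,\sigma]$ with $N(t)\ge\delta_0t_1/t^2$, or $t_1$ if there is none. Then
$$N(t)\le\frac{\delta_0t_1}{\min(t,\sigma)^2}\ \text{ for }t>t_*,\qquad N'(t_*)<\frac{\delta_0t_1}{t_*^2}\ \text{ if }t_*>t_1.\tag{10}$$

Put $\kappa=t_*/t_1$ and mark by a tilde the quantities at bandwidth $h/\kappa$. We have $\tilde\sigma^2=\kappa\sigma^2$. Because all orders are at least one, $\tilde N(t)\le N(\kappa t)$ and $\tilde N'(t)\le N'(\kappa t)$.

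Both $\tilde N(t)$ and $\tilde N'(t)$ are therefore at most $\delta_0/t$: for $t<t_1$ by the choice of $t_1$, and for $t_1<t\le t_*$ by (10). Both vanish for $t>1$. Also $\tilde N(t)\le\delta_0t_1(t^{-2}+\sigma^{-2})$ for $t>t_1$. Integrating gives
$$\tilde M(t_*)+\tilde M'(t_*)\le4\ell\delta_0,\qquad\tilde V\le2\delta_0t_1+2\ell\delta_0t_1+\delta_0t_*.$$
Moreover $\tilde\sigma^2J^{-1/2}<\delta_0t_*$. The choice $t=t_*$ yields $B(h/\kappa)\le10\ell\delta_0$, contrary to (9).

*Step 2: the priors.* Partition the groups into sets $U,U'$. If $F(v)=1$, let $U$ contain all groups. Otherwise, if $F'(v)=1$, let $U'$ contain all groups. In the remaining case $F(v)+F'(v)\ge1+1/\ell$, and we can arrange
$$|U|\le JF(v)-\lfloor J/2\ell\rfloor,\qquad|U'|\le JF'(v)-\lfloor J/2\ell\rfloor.$$
On $|x_0|>h_*$, both priors set $\theta_j=\delta$ for $j\in U$ and $\theta_j=0$ for $j\in U'$.

Divide the rest into shells $h<|x_0|\le2h$, with $h=h_*/2,h_*/4,\dots$. At the origin and on shells of type (i), set $\theta_j$ equal to the centre. These shells have total length at most $4/(n\delta_0^2)$.

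The other shells have $h>n^{-1/3}$, so there are at most $\ell$ of them. On each, let $\theta_j$ be a constant drawn independently across groups and shells, from a law $\pi$ under the first prior and $\pi'$ under the second.

Suppose that $N$ attains the maximum in (ii) or (iii). If $N'$ does, reflect the following laws about $\delta/2$ and exchange them. Write $\bar t_i=t_i/\ell$, let $[t]$ denote a point mass, and put
$$\pi_0=(1-\delta/\bar t_1)[0]+(\delta/\bar t_1)[\bar t_1].$$
In case (ii) take $\pi=\pi_0$ and $\pi'=[\delta]$. These have the same mean.

In case (iii), let $f$ be a polynomial of degree at most $\lceil\ell\rceil$. Markov's inequality for polynomials states that $\|f'\|_\infty\le\lceil\ell\rceil^2\|f\|_\infty/\bar t_2$ on $[-\bar t_2,\bar t_2]$. Applying it twice to the error of linear interpolation gives
$$\Big|f(\delta)-\int f\,d\pi_0\Big|\le\delta\bar t_1\|f''\|_\infty\le C\ell^{-5}\frac{\delta_0t_1}{t_2^2}\|f\|_\infty.$$
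By the Hahn–Banach and Riesz theorems, a signed measure $\nu$ on this interval represents $f\mapsto f(\delta)-\int f\,d\pi_0$ on these polynomials. It has total mass zero and total variation at most $C\ell^{-5}\min(N,N')(t_2)$. Normalize $\pi_0+\nu^+$ and $[\delta]+\nu^-$ to obtain $\pi$ and $\pi'$. Their first $\lceil\ell\rceil$ moments agree.

In both cases each law puts mass at least $1/2$ on its own centre, and
$$\Big|\int\theta^m\,d(\pi-\pi')\Big|\le\frac{\sigma^m}{\ell\sqrt J}\quad\text{for all }m\ge1.\tag{11}$$
Indeed, in case (ii) the left side is at most $2\delta\bar t_1^{\,m-1}$ for $m\ge2$. In case (iii) it is at most $2(2\sigma/\ell)^m$ for $m>\lceil\ell\rceil$.

*Step 3: the priors concentrate on the classes.* Consider the first prior; the second is treated identically. A group can depart from the centre in two ways, and each places a demand on its order.

- A member of $U$ departs by $\delta$ on $|x_0|>h_*$. There (3) holds if its order is at most $v$, that is, among the $JF(v)$ smallest entries of $s$.
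- A draw from $[\bar t_1]$ or $\nu^\pm$ departs by at most $2t_i/\ell$, with $i=1$ or $2$ respectively. On that shell (3) holds if $h^{s_j}\ge t_i$, that is, if the order is among the $JN(t_i)$ smallest entries.

For either centre we used $h\ge\delta_0$, which gives $|x_0-e|\ge h/2$, and likewise for $h_*$.

Say that a demand has *rank* $m$ if it asks for one of the $m$ smallest entries. A permutation of $s$ meets all demands if, for each $m$, at most $m$ groups make a demand of rank at most $m$.

There are at most $2\ell$ types of random demand. A type of rank $m$ is made by at most $C\ell^{-5}m$ groups in expectation. With probability $1-O(1/\ell)$, every type is therefore made by at most $\ell^{-3}$ times its rank. On this event, at most $\lfloor m/2\ell\rfloor$ groups make a random demand of rank at most $m$. By the choice of $U$, the required permutation exists.

*Step 4: the mixtures are close.* Conditional on the regressors, different group–shell blocks are independent under both mixtures. The outer region contributes no divergence. Shells of type (i) contribute at most $C\delta^2/\delta_0^2$.

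Take any other block, containing $T$ observations. The likelihood ratio of $\theta$ against $0$ is $\prod_i(1-\theta\omega_i)$, where $\omega_i=y_i/(4+y_ix_{0i})$. Under $\theta=0$ the $\omega_i$ are independent, centred and bounded by one, so their products over distinct subsets are orthogonal. Since $\pi(\{0\})\ge1/2$, the chi-squared divergence of the $\pi'$ mixture from the $\pi$ mixture is at most
$$2\sum_{m\ge1}\binom Tm\Big(\int\theta^m\,d(\pi-\pi')\Big)^2.$$
Now $E\binom Tm\le(L/\sigma^2)^m/m!$. By (11), the expected divergence is at most $2e^L/(\ell^2J)$. There are at most $\ell J$ such blocks, so the total Kullback–Leibler divergence is $O(1/\ell)$.

Every test between the mixtures thus has error probabilities summing to at least $1-o(1)$. If $R(s)$ and $R(s')$ were both below $\delta/4$, choosing the nearer centre would give a sum of at most $1/2+o(1)$, by Chebyshev's inequality and Step 3. Hence $\max\{R(s),R(s')\}\ge\delta/4$. ■

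**Corollary 2** *Up to powers of $\ell$, the minimax root MSE on $\mathcal P^*(s)$ lies between the values at $v=v_+$ and $v=v_-$ of*
$$\inf_{0<h\le1/2}\Big\{h^v+(nh)^{-1/2}+\frac1J\sum_j\min\Big(h^{s_j},\sqrt{\frac J{nh}}\Big)\Big\}.$$

**Proof.** Take $\mathcal S=\{s\}$. We have $M(\sigma)\le M(t)+V/t$ for every $t$, and $V/\sigma\le M(\sigma)$. Hence $B(h)\asymp(nh)^{-1/2}+M(\sigma)$. ■

**Examples.** In both examples $v_-=v_+$, and rates are stated up to logarithms.

(a) Let $m\le J/3$ unidentified groups have order one and the others order $u$. Corollary 2 gives the minimax rate
$$n^{-r(u)}+\min\Big\{\Big(\frac m{Jn}\Big)^{1/3},\Big(\frac{m^2}{Jn}\Big)^{r(u)}\Big\}.$$
Horowitz's rate survives for $m\le\sqrt J$. If a fixed positive share of the groups is rough, the rate is the better of $n^{-1/3}$ and $(J/n)^{r(u)}$.

(b) Let all entries of $s$ equal $u>1$. Let a third of the entries of $s'$ equal one and the rest equal $u'>u$. Then $v_\pm=u$, $M(t)\le h^u$, $V\le h^{2u}$ and $M'(t)\asymp\min(h,t)$. Minimizing over $t$,
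$$h^u+B(h)\asymp h^u+\min\{h+(nh)^{-1/2},\ \sigma J^{-1/4}\},$$
so that
$$\Delta\asymp\min\{n^{-1/3},(\sqrt J/n)^{r(u)}\}.$$
An estimator that beats $\Delta$ by a power of $n$ on $\mathcal P^*(s')$ cannot do better than $\Delta$ on $\mathcal P^*(s)$, where no group is rough.

For instance, take $J\asymp n^{1/10}$, $u=2$ and $u'=4$. Each class alone has minimax rate $n^{-0.40}$, but the best rate on their union is $n^{-0.38}$. With many groups there is thus no single best symmetric guarantee, in contrast with Corollary 1.

## 4 Estimation issues and performance

The estimator of Theorem 2 searches over distributions and uses the constants in the assumptions. It establishes what is possible, but we do not offer it as an algorithm. The median rate has a simpler estimator, which also applies when no groups are given.

Let $x=(1,w^\top)^\top$, where $w$ has a density between $1/L$ and $L$ on $[0,1]^{k-1}$, $k\ge2$. Retain the conditions of Assumption 1 on $\|x\|$, $\beta$, $p$ and $G$, without a group label. Form groups by dividing the cube into $J=\lceil\ell\rceil^{k-1}$ equal cubes, and define
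$$b_{comb}\in\arg\max_{b\in\Theta_n}\ \operatorname{med}\{\hat s_{j_1}(b),\dots,\hat s_{j_n}(b)\}.$$
This estimator selects the parameter value under which the median individual appears smoothest.

**Theorem 3** *Under these conditions the following hold.*

*(a) Let $u\in[1,\bar s]$, $\eta>0$, and let $O$ be an open subset of the cube. Consider distributions with $\Pr(w\in O)\ge\frac12+\eta$ that satisfy Assumption 2 with order $u$ for $w\in O$. Uniformly over them, for large $n$,*
$$E\|b_{comb}-\beta\|^2\le\ell^Cn^{-2u/(2u+1)}.$$
*The estimator does not use $u$, $O$ or $\eta$.*

*(b) Fix the law of $w$ and disjoint open sets $O,O'$. No estimator has exponent above $1/3$ both on the class with order $\bar s$ on $O$ and on the class with order $\bar s$ on $O'$.*

**Proof.** (a) The small cubes satisfy Assumption 1 with $\lambda\ge c\ell^{-2}$. The bound on $\tilde b$ uses only the pooled matrix $E(xx^\top)$, which is bounded below. So (4) applies.

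For large $n$, the cubes contained in $O$ have probability at least $\frac12+\frac\eta2$. Except with exponentially small probability, they contain more than half of the observations. By (4) the criterion is then at least $u$ at $\beta$, and hence at $b_{comb}$. The two majorities share an observation, whose cube has $\min\{s_j,\hat s_j(b_{comb})\}\ge u$. Apply (4) to that cube.

(b) Use the two designs in the proof of Theorem 1, with $O$ and its complement as groups, $s=(\bar s,1)$ and $s'=(1,\bar s)$. ■

The table gives the minimax exponents implied by Corollaries 1 and 2 when some groups have order 4 and the rest have order one. These are theoretical rates. We have not run simulations or optimized the logarithmic factors.

| Share of order 4 | Identified, $J=3$ | Unidentified, $J=3$ | Unidentified, $J\asymp n^\gamma$, $0<\gamma<1$ |
|---|---|---|---|
| 1/3 | 4/9 | 1/3 | 1/3 |
| 2/3 | 4/9 | 4/9 | $\max\{1/3,\ 4(1-\gamma)/9\}$ |
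| 1 | 4/9 | 4/9 | 4/9 |
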